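\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nn}{\mathbf{N}}
\newcommand{\sss}{\mathbin{\mathbf{S}}}
\newcommand{\LP}{\mathit{LTL}_{\mathit{Past}}}
\newcommand{\LM}{\mathit{LTL}_{\mathit{Past},m}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\ca}{\mathcal{A}}

\begin{document}

\title{Temporal Logic with Non-Uniform Intransitivity: Decidable Admissibility, Exact Complexity, Undecidability with Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility under Non-Uniform Intransitivity}
\institute{}
\maketitle

\begin{abstract}
Rybakov showed that admissibility of inference rules is decidable in the linear temporal logics $\LM$, where \emph{Since} looks back a fixed number $m$ of steps. He left the problem open for the logic $\LP$, where this number varies and has no uniform bound, and for rules with coefficients. We prove that \textbf{admissibility in $\LP$ is decidable} for rules without coefficients. It is Ackermann-complete, already for rules in one variable. For rules with coefficients, \textbf{admissibility in $\LP$ is undecidable}, already with one variable and one coefficient. The same method shows that admissibility without coefficients is PSPACE-complete in $\LM$ for every $m\ge1$.

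\medskip\noindent\textbf{Keywords:} temporal logic, non-transitive time, admissible rules, unification, coefficients, deciding algorithms
\end{abstract}

\section{Introduction}

Linear temporal logic is a standard language for describing computations. Its usual semantics lets a formula inspect arbitrarily distant moments. An agent with limited memory sees only a finite interval of the past, and the earliest moment of that interval had an interval of its own. Accessibility in time is then not transitive. Rybakov \cite{r14,r16} introduced two kinds of logics for this situation. In $\LM$ all the intervals have length $m$. In $\LP$ the length depends on the moment, and no common bound is assumed.

A rule is admissible in a logic if the set of theorems is closed under all its substitution instances. Friedman \cite{fr} asked whether this property is decidable for intuitionistic logic, and Rybakov \cite{r84} proved that it is. Ghilardi \cite{gh} connected admissibility with unification. Je\v{r}\'abek determined its complexity for many transitive logics, both without and with coefficients (also called parameters) \cite{j07,j19}. For ordinary linear temporal logic, decidability was proved in \cite{r08}.

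For non-transitive time, the main theorem of \cite{r14} is that admissibility in each $\LM$ is decidable; see also \cite{r15,lfcs}. The question for $\LP$ is posed at the end of \cite{r14}, together with the question for rules with coefficients. It is the first open problem in \cite{r15}, where the logic is called $\mathcal{LTL}_{NT}$. The closest later work known to us is \cite{r20}, which we know only from its abstract. It gives an admissibility algorithm for a related multi-agent logic, whose intervals need not have equal length and whose accessibility relations may have gaps.

We answer both questions for $\LP$, and sharpen the theorem for $\LM$.
\begin{itemize}
\item Admissibility in $\LP$ without coefficients is decidable (Theorem~\ref{t:dec}). It is Ackermann-complete, even for rules in one variable, so it has no primitive recursive algorithm (Theorem~\ref{t:ack}).
\item Admissibility in $\LP$ with coefficients is $\Pi^0_1$-complete, even with one variable and one coefficient (Theorem~\ref{t:und}).
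\item Admissibility in $\LM$ without coefficients is PSPACE-complete for every $m\ge1$ (Theorem~\ref{t:psp}).
\end{itemize}
The algorithms rest on a description of the non-admissible rules by a game (Theorem~\ref{t:crit}).

Several tools come from other areas. Starting a local construction at an isolated marker is a familiar device of symbolic dynamics. The backward search in Lemma~\ref{l:path} is the usual one for well-structured transition systems \cite{fs}, and Lemma~\ref{l:small} follows the pattern of counterexample-guided refinement. Lemma~\ref{l:dickson} is a version of the analysis of Dickson's Lemma in \cite{ffss}. Faulty machines were used to obtain lower bounds for metric temporal logic by Ouaknine and Worrell \cite{ow}. Our lower bounds for $\LP$ start from known results on reset and lossy machines \cite{dfs,mayr,sch}, which are stated where they are used.

\section{Preliminary information}

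Formulas are built from letters and $\top$ by the Boolean operations, the unary operation $\nn$ (next in the past) and the binary operation $\sss$ (since). We put $\Diamond\alpha:=\top\sss\alpha$. The \emph{depth} of a formula is the maximal nesting of $\nn$ and $\sss$ in it.

Premisses can be conjoined, so we write rules as $\varphi/\psi$. Such a rule is \emph{admissible} in a logic $L$ if $\sigma\varphi\in L$ implies $\sigma\psi\in L$ for every substitution $\sigma$. In a rule \emph{with coefficients}, some letters are declared to be coefficients, and only substitutions fixing them are considered. The other letters are \emph{variables}. A formula $\varphi$ is \emph{unifiable} if $\sigma\varphi\in L$ for some such $\sigma$. Until Section~\ref{s:coef} there are no coefficients.

The fast-growing functions are
\[F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{x+1}(x),\qquad F_\omega(x)=F_{x+1}(x),\]
where a superscript denotes iteration. The value $F_j(x)$ is monotone in $j$ and $x$ and exceeds $x$, and $F_2(x)=2^{x+1}(x+1)-1$. The class ACK consists of the problems decidable in time $F_\omega(g(n))$ for some primitive recursive $g$. A problem is \emph{Ackermann-complete} if it is complete for ACK under primitive recursive many-one reductions. Such a problem is not primitive recursive \cite{schmitz}.

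\section{Models with non-transitive time}

The frames of \cite{r14} have the natural numbers as states, with larger numbers lying further in the past. The state $i$ sees the interval $[i,m_i]$, where $m_i>i$ and $m_{i+1}>m_i$. We let time run forwards, by putting $t=-i$ and $d(t)=m_i-i$. The two conditions then say that $d$ is positive and non-increasing.

\begin{definition}
A \emph{model} $M=(d,V)$ consists of a non-increasing function $d:\mathbb Z\to\{1,2,\dots\}$ and a set $V(t)$ of letters for each $t\in\mathbb Z$. Put $\ell(t)=t-d(t)$. A letter is true at $t$ if it belongs to $V(t)$, the Boolean operations are classical, and
\begin{align*}
t\Vdash\nn\alpha&\iff t-1\Vdash\alpha,\\
t\Vdash\alpha\sss\beta&\iff \exists u\in[\ell(t),t]\ \bigl(u\Vdash\beta\ \text{ and }\ \forall u'\in(u,t]\ \ u'\Vdash\alpha\bigr).
\end{align*}
The logic $\LP$ is the set of formulas true everywhere in all models. For $m\ge1$, the logic $\LM$ is defined in the same way from the models with $d\equiv m$.
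\end{definition}

Truth at $t$ does not depend on later moments, and a model on $(-\infty,0]$ extends to $\mathbb Z$. So these are exactly the logics of \cite{r14}. Since $d$ is non-increasing,
\begin{equation}\label{e:ell}
\ell(t)-\ell(u)\ge t-u\qquad\text{whenever }u\le t.
\end{equation}

For a set $c$ of letters, write $c\models\alpha$ if $\alpha$ is classically true under $c$ when $\nn\beta$ is read as $\beta$ and $\beta\sss\gamma$ is read as $\gamma$.

\begin{lemma}\label{l:loc}
Let $\alpha$ have depth at most $e$. Its truth at $t$ depends only on the values of $d$ and $V$ on $[\ell^e(t),t]$. If $V$ has the constant value $c$ on this interval, then $t\Vdash\alpha$ iff $c\models\alpha$.
\end{lemma}
\begin{proof}
Use induction on $\alpha$. A temporal operation at $t$ inspects only moments $u\in[\ell(t),t]$, and for these $[\ell^{e-1}(u),u]\subseteq[\ell^e(t),t]$. \qed
\end{proof}

A model is \emph{initially empty} if $V(t)=\emptyset$ for all sufficiently small $t$. By Lemma~\ref{l:loc}, a formula that fails in some model fails in an initially empty model with the same $d$.

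For a substitution $\sigma$, let $M^\sigma$ be the model with the same $d$ in which a letter $x$ is true exactly where $\sigma x$ is true in $M$. Then any formula $\alpha$ is true in $M^\sigma$ exactly where $\sigma\alpha$ is true in $M$.

\section{Why the non-uniform case is different}

In $\LM$ the formula $\alpha\sss\beta$ is equivalent to $\bigvee_{j\le m}(\nn^j\beta\wedge\bigwedge_{i<j}\nn^i\alpha)$, and a rule can be analysed in one finite graph. In $\LP$ two new features appear.

First, a substitution must make the premiss true for all functions $d$ at once, and at a given moment it cannot know how $d$ will decrease later. This leads to a game against an opponent who chooses the values of $d$.

Second, the distances between remembered events are unbounded, so they behave like counters. A decrease of $d$ can make these counters lose value. The losses are what make admissibility decidable, while the counters are responsible for the lower bounds.

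\section{Admissible rules, deciding algorithm}

Fix a rule $\varphi/\psi$. Let $X$ be its set of variables, $\Sigma$ the set of subformulas of $\varphi$ and $\psi$, and $n=|\Sigma|$.

\subsection{A criterion for admissibility}

In this subsection $L$ is $\LP$ or one of the logics $\LM$. In the second case, all values of $d$ and all widths below are understood to equal $m$.

\begin{definition}
A \emph{snapshot} of \emph{width} $d\ge1$ is a pair $s=(T,w)$. Here $T\subseteq\Sigma$, and $w=w_0\dots w_d$ is a word whose symbols are pairwise disjoint, possibly empty, sets. Their union is the set of formulas of the form $\alpha\sss\beta$ in $T$. We say that $s$ \emph{contains} the formulas in $T$ and \emph{omits} the other formulas of $\Sigma$.
\end{definition}

The snapshot \emph{of a model at $t$} has width $d(t)$. Its set $T$ consists of the formulas of $\Sigma$ true at $t$. A formula $\alpha\sss\beta\in T$ is placed in $w_j$ if $t-j$ is the latest moment $\le t$ at which $\beta$ is true.

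Let $s=(T,w)$ have width $d$, and let $1\le d'\le d$ and $v\subseteq X$. We define the \emph{successor} $s\cdot(d',v)=(T',w')$. Let $u=w_0\dots w_{d'-1}$. The set $T'$ is given by recursion on formulas. Its variables are those in $v$, the Boolean operations are classical, and
\begin{align*}
\nn\alpha\in T'&\iff\alpha\in T,\\
\alpha\sss\beta\in T'&\iff\beta\in T',\text{ or else }\alpha\in T'\text{ and }\alpha\sss\beta\text{ occurs in }u.
\end{align*}
Let $A=\{\alpha\sss\beta\in\Sigma:\beta\in T'\}$. The word $w'$ is $A$ followed by the symbols of $u$, each intersected with $T'\setminus A$. So the successor has width $d'$. A \emph{path} is a finite sequence of snapshots, each a successor of the one before. Widths do not increase along a path.

\begin{lemma}\label{l:step}
If $s$ is the snapshot of a model at $t$, then its snapshot at $t+1$ is $s\cdot(d(t+1),V(t+1)\cap X)$.
\end{lemma}
\begin{proof}
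Use induction on formulas. The only case to check is $\alpha\sss\beta$ with $\beta$ false at $t+1$. This formula is true at $t+1$ iff $\alpha$ is true at $t+1$ and, for some $j<d(t+1)$, the moment $t-j$ is the latest one with $\beta$ and $\alpha$ holds on $(t-j,t]$. As $d(t+1)\le d(t)$, the last condition says that $\alpha\sss\beta\in w_j$ for some $j<d(t+1)$. The new position of the formula is then $j+1$. \qed
\end{proof}

For $c\subseteq X$, let $T_c=\{\alpha\in\Sigma:c\models\alpha\}$, and let $A_c$ be the set of formulas $\alpha\sss\beta$ in $T_c$. The \emph{rest snapshots} for $c$ are $o_c(d)=(T_c,A_c\emptyset^d)$. They are the snapshots of the models with constant valuation $c$, so
\begin{equation}\label{e:rest}
o_c(d)\cdot(d',c)=o_c(d').
\end{equation}

\begin{definition}
Let $c\models\varphi$, and let $W^0_c$ be the set of rest snapshots for $c$. The set $W_c^{j+1}$ consists of $W^j_c$ and all snapshots $s$ that contain $\varphi$ and satisfy
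\[\text{for every allowed $d'$ there is $v\subseteq X$ with }s\cdot(d',v)\in W_c^j .\]
Put $W_c=\bigcup_jW^j_c$. The \emph{rank} of $s\in W_c$ is the least $j$ with $s\in W^j_c$. A \emph{witness} is a path inside $W_c$, for some $c\models\varphi$, from a rest snapshot for $c$ to a snapshot omitting $\psi$.
\end{definition}

In terms of a game, the opponent chooses $d'$ and we reply with $v$. From $W_c$ we can force a return to rest while keeping $\varphi$ true.

A \emph{cut} of a model $M$ at $t$ is any model for $L$ that has the same $d$ and $V$ as $M$ up to $t$, and has empty valuation after $t$.

\begin{lemma}\label{l:nec}
Let $M$ be an initially empty model for $L$ and $\sigma$ a substitution. Suppose that $\sigma\psi$ fails somewhere in $M$ and that $\sigma\varphi$ is true everywhere in all cuts of $M$. Then there is a witness.
\end{lemma}
\begin{proof}
Put $c=\{x\in X:\emptyset\models\sigma x\}$. For $\alpha\in\Sigma$ we have $c\models\alpha$ iff $\emptyset\models\sigma\alpha$. Looking at an early moment of a cut, we get $c\models\varphi$. Let $e$ bound the depths of $\sigma\varphi$ and $\sigma\psi$. We claim:
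\begin{quote}
$(*)$ If a model $M'$ has empty valuation on $[\ell^e(t),t]$, then the snapshot of $(M')^\sigma$ at $t$ belongs to $W^0_c$.
\end{quote}
Indeed, its first component is $T_c$ by Lemma~\ref{l:loc}. Moreover, $\alpha\sss\beta\in T_c$ implies $\beta\in T_c$, so all these formulas are in position $0$.

By $(*)$ and Lemma~\ref{l:step}, the snapshots of $M^\sigma$ provide a path from $W_c^0$ to a snapshot omitting $\psi$. It remains to show that the snapshot of $M^\sigma$ at an arbitrary moment $t$ is in $W_c$.

Let $R=e\,d(t)+1$. We show by induction on $j\le R$ that, for every cut $M'$ at $t$, the snapshot of $(M')^\sigma$ at $t+R-j$ is in $W_c^j$. For $j=0$ this follows from $(*)$, because $\ell^e(t+R)>t$ in $M'$.

For the induction step, let $s$ be the snapshot of $(M')^\sigma$ at $t_1=t+R-j-1\ge t$. It contains $\varphi$. Given an allowed $d'$, change the function $d$ of $M'$ to the constant $d'$ after $t_1$. The result is another cut at $t$. It still gives the snapshot $s$ at $t_1$, and at $t_1+1$ it gives a snapshot $s\cdot(d',v)$, which is in $W^j_c$ by the induction hypothesis. Hence $s\in W_c^{j+1}$.

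The case $j=R$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{l:suf}
If there is a witness, then $\varphi/\psi$ is not admissible in $L$.
\end{lemma}
\begin{proof}
Let the witness be $s_0=o_c(D),s_1,\dots,s_r$, where $s_j=s_{j-1}\cdot(d_j,v_j)$. Let $R$ bound the ranks of its members, and put $H=r+R$.

\emph{A strategy.} Call $\bar e=(e_1,\dots,e_j)$ \emph{legal} if $1\le j\le H$ and the $e_i$ are widths with $D\ge e_1\ge\dots\ge e_j$. We define a reply $v(\bar e)\subseteq X$ and a snapshot $s(\bar e)=s\cdot(e_j,v(\bar e))$ by recursion. Here $s=s(e_1,\dots,e_{j-1})$, or $s=s_0$ if $j=1$.
\begin{itemize}
\item If $j\le r$ and $\bar e=(d_1,\dots,d_j)$, the reply is $v_j$.
\item Otherwise, if $s$ has positive rank, choose a reply that lowers the rank.
\item In the remaining case the reply is $c$, and the rank stays $0$ by (\ref{e:rest}).
\end{itemize}
All $s(\bar e)$ are in $W_c$, so they contain $\varphi$. If $\bar e$ has length $H$, then $s(\bar e)\in W^0_c$.

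\emph{Measuring $d$.} Take a letter $y$ and put
\[P=D+1+H,\qquad \mu=y\wedge\bigwedge_{i=1}^{P}\nn^i\neg y .\]
In every model, distinct moments with $\mu$ are more than $P$ apart. Suppose that $\mu$ is true at $b$. Let $0\le i\le H$, $t=b+D+1+i$ and $1\le e\le D+1$. The formula $\nn^{D+1+i-e}\mu$ is true at $t-e$. It is false on $(t-e,t]$, because $\mu$ is false on $(b,b+e]$. So $\Diamond\nn^{D+1+i-e}\mu$ is true at $t$ iff $d(t)\ge e$. Consequently, for $e\le D$, the formula
\[\omega_{i,e}=\Diamond\nn^{D+1+i-e}\mu\wedge\neg\Diamond\nn^{D+i-e}\mu\]
is true at $t$ iff $d(t)=e$.

\emph{The substitution.} Call a moment $a$ a \emph{start} if $\mu$ is true at $a-D-1$ and $d(a)=D$. Its \emph{episode} is the interval $(a,a+H]$. Episodes are pairwise disjoint and contain no starts. For legal $\bar e=(e_1,\dots,e_j)$, put $e_0=D$ and
\[\eta_{\bar e}=\nn^{D+1+j}\mu\wedge\bigwedge_{i=0}^{j}\nn^{j-i}\omega_{i,e_i}.\]
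This formula is true at $t$ iff $t-j$ is a start and $d(t-j+i)=e_i$ for all $i\le j$. Thus exactly one $\eta_{\bar e}$ is true at each moment of an episode, and none is true elsewhere. Define
\[\sigma x=\bigvee_{\bar e:\ x\in v(\bar e)}\eta_{\bar e}\quad\text{if }x\notin c,\qquad\quad
\sigma x=\neg\bigvee_{\bar e:\ x\notin v(\bar e)}\eta_{\bar e}\quad\text{if }x\in c.\]
In $M^\sigma$, the valuation of $X$ is $v(\bar e)$ where $\eta_{\bar e}$ is true in $M$, and it is $c$ outside the episodes.

Let $M$ be any initially empty model for $L$. At all sufficiently early moments, $M^\sigma$ has rest snapshots for $c$. By induction on time, using Lemma~\ref{l:step} and (\ref{e:rest}), its snapshot is a rest snapshot for $c$ outside the episodes and is $s(\bar e)$ where $\eta_{\bar e}$ is true. Indeed, at a start the snapshot is $o_c(D)=s_0$, and at the end of an episode it is in $W_c^0$ again. All these snapshots contain $\varphi$. Hence $\sigma\varphi\in L$.

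Finally, let $y$ be true only at $-D-1$. Take $d(t)=D$ for $t\le0$, $d(j)=d_j$ for $1\le j\le r$, and keep $d$ constant from $r$ on. Then $0$ is a start, and the snapshot of $M^\sigma$ at $r$ is $s_r$. Hence $\sigma\psi\notin L$. \qed
\end{proof}

If $\sigma\varphi\in L$ and $\sigma\psi\notin L$, then Lemma~\ref{l:nec} applies to any initially empty model for $L$ refuting $\sigma\psi$. The two lemmas therefore give the criterion.

\begin{theorem}\label{t:crit}
Let $L$ be $\LP$, or $\LM$ with $m\ge1$. A rule without coefficients is admissible in $L$ iff it has no witness.
\end{theorem}

\begin{example}
Consider the rule
\[\frac{\nn\nn x\to\Diamond x,\qquad\neg(x\wedge\nn x)}{\neg x}.\]
The substitution $x\mapsto y\wedge\neg\nn y$ shows that it is not admissible in $\LM$ for any $m\ge2$. However, it is admissible in $\LP$. In a witness, the second premiss would force $c=\emptyset$. Once $x$ has been true, the opponent can choose width $1$ forever. The first premiss then keeps $x\vee\nn x$ true, so there is no return to rest.
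\end{example}

\subsection{Bounding the width of a witness}

Now let $L=\LP$. Membership of a given snapshot in $W_c$ is decided by a finite game, since widths do not increase. We need a bound on the width at which a witness has to start.

Write a word of sets as $\emptyset^{g_0}A_1\emptyset^{g_1}\cdots A_h\emptyset^{g_h}$ with all $A_i$ non-empty. Its \emph{skeleton} is $A_1\dots A_h$, and its \emph{gaps} are $g_0,\dots,g_h$. The \emph{shape} of a snapshot $(T,w)$ consists of $T$ and the skeleton of $w$. There are at most $(n+1)^n$ shapes, and a snapshot has at most $n+1$ gaps. Padding with zeros, we regard the gaps as a vector in $\mathbb N^{n+1}$.

The following relations hold only between snapshots $s,\hat s$ of the same shape. With $g_i$ and $\hat g_i$ denoting their gaps, put
\begin{align*}
s\preceq\hat s&\iff g_i\le\hat g_i\text{ for all }i,\\
s\approx_B\hat s&\iff\min(g_i,B)=\min(\hat g_i,B)\text{ for all }i,\\
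s\preceq_B\hat s&\iff s\preceq\hat s\text{ and }s\approx_B\hat s.
\end{align*}
Thus $\preceq_0$ is $\preceq$. We use the same notation for words with the same skeleton. For $B\ge2$, let $s|B$ be the snapshot obtained by replacing each gap $g_i$ with $\min(g_i,B)$.

\begin{lemma}\label{l:sim}
Let $d'$ be allowed at $s$.
\begin{enumerate}
\item[(a)] If $s\preceq_B\hat s$ and $B\ge0$, then some $\hat d'$ allowed at $\hat s$ satisfies $s\cdot(d',v)\preceq_B\hat s\cdot(\hat d',v)$ for all $v$.
\item[(b)] If $s\approx_{B+1}\hat s$ and $B\ge1$, then some $\hat d'$ allowed at $\hat s$ satisfies $s\cdot(d',v)\approx_B\hat s\cdot(\hat d',v)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=(T,w)$ and $\hat s=(T,\hat w)$. Choosing $d'$ amounts to choosing a non-empty proper prefix $u$ of $w$. Suppose that $u$ has $i$ non-empty symbols and last gap $j\le g_i$. Let $\hat u$ be the prefix of $\hat w$ with $i$ non-empty symbols and last gap $\hat\jmath$, chosen as follows.

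In (a), take $\hat\jmath=j$. In (b), take $\hat\jmath=j$ if $g_i=\hat g_i$. Otherwise both these gaps exceed $B$, and we take $\hat\jmath=\min(j,B)$. In each case $\hat u$ is non-empty and proper. We have $u\preceq_B\hat u$ in (a) and $u\approx_B\hat u$ in (b). Let $\hat d'$ be the length of $\hat u$.

The new set $T'$ depends only on $T$, $v$ and the skeleton of the prefix. So the two successors have the same shape. Corresponding gaps of the successors are obtained by adding corresponding gaps of $u$ and $\hat u$ and the same non-negative constant. The relations $g\le\hat g$ and $\min(g,B)=\min(\hat g,B)$ on $\mathbb N$ are reflexive and compatible with addition, which proves both claims. \qed
\end{proof}

\begin{lemma}\label{l:down}
If $s\preceq\hat s$ and $\hat s\in W_c$, then $s\in W_c$.
\end{lemma}
\begin{proof}
We show that each $W_c^j$ is downward closed. This is clear for $j=0$. Let $s\preceq\hat s\in W_c^{j+1}\setminus W_c^j$. Then $s$ contains $\varphi$. Given $d'$, take $\hat d'$ from Lemma~\ref{l:sim}(a) with $B=0$, and then take $v$ with $\hat s\cdot(\hat d',v)\in W_c^j$. By induction, $s\cdot(d',v)\in W^j_c$. \qed
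\end{proof}

Order a disjoint union of copies of $\mathbb N^k$ componentwise within each copy. A sequence $u_0,u_1,\dots$ is \emph{bad} if there are no $i<j$ with $u_i\le u_j$. We need a bound of the kind proved in \cite{ffss}. The proof is included to make the dependence on $k$ explicit.

\begin{lemma}\label{l:dickson}
Let $a\ge2$ and $x\ge k$. Let $u_0,\dots,u_{l-1}$ be a bad sequence in a union of at most $x$ copies of $\mathbb N^k$, where the entries of $u_i$ are at most $F_a^i(x)$. Then $F_a^l(x)\le F_{a+k+1}(x)$.
\end{lemma}
\begin{proof}
Put $y_i=F_a^i(x)$. A \emph{box} of dimension $j$ is a subset of one copy obtained by fixing $k-j$ coordinates. Before step $i$ we have a list of at most $y_i$ boxes covering $u_i,\dots,u_{l-1}$. The first list consists of the copies themselves.

At step $i$, remove a box containing $u_i$. Add all boxes obtained from it by fixing one free coordinate to a value smaller than that coordinate of $u_i$. Since the sequence is bad, the later terms remain covered. The new list has at most $(k+1)y_i\le y_{i+1}$ boxes. Call the dimension of the removed box the \emph{type} of the step.

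We claim that if all the steps $i,\dots,i'-1$, except possibly the last, have type less than $j$, then $y_{i'}\le F_{a+j}(y_i)$. For $j=0$ there is at most one step. To pass from $j$ to $j+1$, note that steps of type at most $j$ create no box of dimension $j$. So at most $y_i$ of the steps before the last have type $j$. Cutting after each of these gives at most $y_i+1$ segments to which the claim for $j$ applies. Hence $y_{i'}\le F_{a+j}^{y_i+1}(y_i)=F_{a+j+1}(y_i)$.

Now apply the claim to all the steps, with $j=k+1$. \qed
\end{proof}

Lemma~\ref{l:sim}(a) lets a larger snapshot imitate a path from a smaller one, but the new path may leave $W_c$. For this reason we first work with sets that do not distinguish between large gaps.

\begin{lemma}\label{l:path}
Let $B\ge n+1$, and let $U$ be a union of $\approx_B$-classes. Suppose that a path inside $U$ leads from a rest snapshot for $c$ to a snapshot omitting $\psi$. Then there is such a path with all widths less than $F_{n+5}(B)$.
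\end{lemma}
\begin{proof}
Let $P_j$ be the set of snapshots from which a path inside $U$ with at most $j$ steps leads to a snapshot omitting $\psi$. Put $P_{-1}=\emptyset$. By induction on $j$ and Lemma~\ref{l:sim}, the set $P_j$ is upward closed under $\preceq_B$ and is a union of $\approx_{B+j}$-classes.

Suppose that $P_{j-1}\ne P_j$ for $0\le j<l$, and choose $s_j\in P_j\setminus P_{j-1}$. Replacing $s_j$ with $s_j|(B+j)$, we may assume that its gaps are at most $B+j$. For $i<j$ we have $s_i\not\preceq_B s_j$, since $s_j\notin P_i$. So the $s_j$ form a bad sequence, if we use one copy of $\mathbb N^{n+1}$ for each $\approx_B$-class.

The number of these classes is at most $(n+1)^n(B+1)^{n+1}$, which is at most $x:=(B+1)^{2B}$. Also $x\le 2^{2B^2}\le F_2^2(B)$. Lemma~\ref{l:dickson} with $a=2$ gives
\[B+l\le F_2^l(x)\le F_{n+4}(x)\le F_{n+4}^3(B)\le F_{n+5}(B).\]
Take $l$ maximal; it is positive, as $P_0\neq\emptyset$. Then $P_l=P_{l-1}$, so $P_{l-1}$ is the union of all the $P_j$. It therefore contains a rest snapshot $s$ for $c$, and also $s|(B+l-1)$. The latter is a rest snapshot for $c$ of width less than $B+l$. Widths do not increase along a path, so the lemma follows. \qed
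\end{proof}

\begin{lemma}\label{l:small}
If there is a witness, then there is one with all widths less than $F_{2n+8}((n+1)^n)$.
\end{lemma}
\begin{proof}
Suppose that there is a witness inside $W_c$. Put
\[B_0=(n+1)^n,\qquad B_{i+1}=F_{n+5}(B_i),\qquad U_i=\{s: s|B_i\in W_c\}.\]
The set $U_i$ is a union of $\approx_{B_i}$-classes, and it includes $W_c$ by Lemma~\ref{l:down}. Lemma~\ref{l:path} gives a path $\pi_i$ inside $U_i$ from a rest snapshot for $c$ to a snapshot omitting $\psi$, with widths less than $B_{i+1}$. All gaps on $\pi_i$ are thus at most $B_{i+1}$.

Suppose that none of $\pi_0,\dots,\pi_{l-1}$ lies inside $W_c$, and choose $s_i\notin W_c$ on $\pi_i$. If $i<j$ and $s_i\preceq s_j$, then $s_i\preceq s_j|B_j$, because the gaps of $s_i$ are at most $B_j$. But $s_j|B_j\in W_c$, which contradicts Lemma~\ref{l:down}.

So the $s_i$ form a bad sequence, with one copy of $\mathbb N^{n+1}$ for each shape. The entries of $s_i$ are at most $F^i_{n+5}(B_1)$. By Lemma~\ref{l:dickson},
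\[B_{l+1}=F_{n+5}^l(B_1)\le F_{2n+7}(B_1)\le F^2_{2n+7}(B_0)\le F_{2n+8}(B_0).\]
Hence there is a least $l$ such that $\pi_l$ lies inside $W_c$, and the inequality holds for this $l$. The path $\pi_l$ is the required witness. \qed
\end{proof}

Theorem~\ref{t:crit} and Lemma~\ref{l:small} now yield the algorithm.

\begin{theorem}\label{t:dec}
Admissibility in $\LP$ of rules without coefficients is decidable, and belongs to ACK.
\end{theorem}
\begin{proof}
Compute $D=F_{2n+8}((n+1)^n)$ and list the snapshots of width less than $D$. There are at most $(D+1)^{n+1}$ of them, and the list is closed under successors. For each $c\models\varphi$, compute the part of $W_c$ in the list by iterating its definition, and search it for a witness. The rule is admissible iff none is found. The running time is elementary in $D$ and $n$, so it is at most $F_\omega(g(n))$ for a primitive recursive $g$. \qed
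\end{proof}

\section{Reset machines, complexity of admissibility}

A \emph{reset machine} has a finite set $Q$ of states, an initial state $q_0$, and $k\ge1$ counters. It has finitely many transitions $\tau=(q,\delta,q')$, where $\delta\in\{-1,0,1,\mathsf r\}^k$. A \emph{configuration} is a tuple $\gamma=(q,c_1,\dots,c_k)\in Q\times\mathbb N^k$. The initial one is $\gamma_0=(q_0,0,\dots,0)$.

The transition $\tau$ is \emph{enabled} at $\gamma$ if $\gamma$ has state $q$ and $c_i\ge1$ whenever $\delta_i=-1$. The resulting configuration $\tau(\gamma)$ has state $q'$. Its counter $i$ is $0$ if $\delta_i=\mathsf r$, and $c_i+\delta_i$ otherwise.

\begin{proposition}[Schnoebelen \cite{sch}; see also \cite{schmitz}]\label{p:ack}
It is ACK-hard to decide whether a given state of a given reset machine is reachable from $\gamma_0$.
\end{proposition}

This is the hardness of coverability for reset Petri nets. A machine can load the initial marking, execute each net transition in several steps, and subtract the target marking on its way to the given state.

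We describe runs using a single letter $p$. Number the counters $1,\dots,k$ and the states $k+1,\dots,J$. For $1\le j\le J$ put
\[\mu_j=p\wedge\bigwedge_{i=1}^{j}\nn^i\neg p\wedge\nn^{j+1}p,\qquad\qquad z=\bigvee_{q\in Q}\mu_q .\]
The \emph{markers} $\mu_j$ are pairwise incompatible. Put
\[G=2J+3,\qquad E=(k+1)G,\qquad\lambda_i(c)=(c+2)E+iG\quad(1\le i\le k).\]
Note that $2E<\lambda_i(0)<3E$. The value $c$ of counter $i$ will be represented by a marker $\mu_i$ placed $\lambda_i(c)$ moments before a state marker. For $\gamma=(q,c_1,\dots,c_k)$, the following formula says that the state is $q$ and the counters are at most $c_1,\dots,c_k$:
\[[\gamma]=\mu_q\wedge\bigwedge_{i=1}^k\ \bigvee_{j\le\lambda_i(c_i)}\nn^j\mu_i .\]

Let $\tau=(q,\delta,q')$. If $\delta_i=\mathsf r$, put $\theta_i=\nn^{\lambda_i(0)}\mu_i$. Otherwise put $K_i=(2-\delta_i)E-1$ and
\[\theta_i=\nn^{2E}\Bigl(\neg z\sss\bigl(\mu_i\wedge\bigwedge_{0\le j<K_i}\nn^j\neg z\wedge\nn^{K_i}\neg\Diamond\mu_i\bigr)\Bigr).\]
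For any formula $\chi$, define
\[\st\tau\chi=\mu_{q'}\wedge\nn^{2E}\bigl(\neg z\sss(\mu_q\wedge\chi)\bigr)\wedge\bigwedge_{i=1}^k\theta_i .\]
The operation $\st\tau$ is monotone and distributes over finite disjunctions. If $\st\tau\chi$ is true at some moment, then $\mu_q\wedge\chi$ is true at a strictly earlier one.

\begin{lemma}\label{l:sound}
In any model, if $\st\tau[\gamma]$ is true at $t'$, then $\tau$ is enabled at $\gamma$ and $[\tau(\gamma)]$ is true at $t'$.
\end{lemma}
\begin{proof}
Put $b=t'-2E$. There is $t\in[\ell(b),b]$ at which $\mu_q\wedge[\gamma]$ is true, so $\gamma$ has state $q$. The conjuncts of $[\tau(\gamma)]$ for the state and for the reset counters hold at $t'$ by definition.

Let $\delta_i\ne\mathsf r$. By $[\gamma]$, the marker $\mu_i$ is true at some $a\le t$ with $t-a\le\lambda_i(c_i)$. By $\theta_i$, it is also true at some $a'\le b$ such that, for $u=a'-K_i$, the formula $z$ is false on $(u,b]$ and $\mu_i$ is false on $[\ell(u),u]$. As $z$ is true at $t$, we have $a\le t\le u$, and therefore $a<\ell(u)$. Using (\ref{e:ell}),
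\[\lambda_i(c_i)\ \ge\ t-a\ \ge\ \ell(b)-\ell(u)+1\ \ge\ b-u+1\ =\ (t'-a')-\delta_iE .\]
If $\delta_i=-1$, the right-hand side is at least $3E$, so $c_i\ge1$. In all cases $t'-a'\le\lambda_i(c_i+\delta_i)$, as required. \qed
\end{proof}

Now let $\gamma_0,\dots,\gamma_r$ be a run, with $\gamma_j=\tau_j(\gamma_{j-1})$. Its \emph{standard model} is defined as follows. Choose a multiple $D$ of $G$ exceeding all $\lambda_i(c)$ for the counter values $c$ in the run. Put $d\equiv D$ and $t_j=j(D+2E)$. For $\gamma_j=(q,c_1,\dots,c_k)$, \emph{block $j$} consists of the marker $\mu_q$ at $t_j$ and the markers $\mu_i$ at $t_j-\lambda_i(c_i)$. To place $\mu_i$ at $t$ means to make $p$ true at $t$ and at $t-i-1$. At all other moments $p$ is false, and all other letters are false everywhere.

The markers are placed at distinct multiples of $G$. So at least $J+1$ moments without $p$ separate any two of them, and each marker is true exactly where it was placed.

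\begin{lemma}\label{l:std}
In the standard model, $z$ is true exactly at $t_0,\dots,t_r$, and $[\gamma_j]$ is true at $t_j$. If a formula $\chi$ is true at $t_{j-1}$, then $\st{\tau_j}\chi$ is true at $t_j$.
\end{lemma}
\begin{proof}
Put $t=t_{j-1}$ and $b=t_j-2E=t+D$. Then $\ell(b)=t$, and $z$ is false on $(t,b]$. So only the formulas $\theta_i$ with $\delta_i\neq\mathsf r$ need checking.

Let $a$ and $a'$ be the positions of $\mu_i$ in blocks $j-1$ and $j$. Then $a'=a+D+(2-\delta_i)E$, so $u:=a'-K_i$ equals $a+D+1$. We have $t<u<a'\le b$. The interval $[\ell(u),u]=[a+1,u]$ lies strictly between two consecutive occurrences of $\mu_i$. Hence $a'$ verifies $\theta_i$ at $t_j$. \qed
\end{proof}

\begin{theorem}\label{t:ack}
Admissibility in $\LP$ of rules without coefficients is Ackermann-complete. This remains true for rules in one variable.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{t:dec}. Given a reset machine and a state $f$, consider the following rule in the variable $p$:
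\[\frac{z\to[\gamma_0]\vee\bigvee_\tau\st\tau\top}{\neg\mu_f}.\]
We show that it is not admissible iff $f$ is reachable. This suffices by Proposition~\ref{p:ack}, since ACK is closed under complements.

Suppose that a run reaches $f$. Its standard model is initially empty. By Lemma~\ref{l:std}, the premiss is true everywhere in it and the conclusion fails at the end of the run. In a cut at $t$, the premiss stays true up to $t$. It is also true after $t$, where $p$ and hence $z$ are false. Lemma~\ref{l:nec} with the identity substitution gives a witness, so the rule is not admissible.

Conversely, let $\sigma$ show that the rule is not admissible. Take an initially empty model $M$ in which $\sigma\mu_f$ is true somewhere. In $M^\sigma$ the premiss is true everywhere. By Lemma~\ref{l:loc}, $p$ is constant in $M^\sigma$ at all sufficiently early moments, so $z$ is false there.

We show by induction on time that each moment with $z$ satisfies $[\gamma]$ for some reachable $\gamma$. If such a moment does not satisfy $[\gamma_0]$, it satisfies some $\st\tau\top$. By the induction hypothesis it then satisfies $\st\tau[\gamma]$ for a reachable $\gamma$, and Lemma~\ref{l:sound} applies. As $\mu_f$ is true somewhere, $f$ is reachable. \qed
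\end{proof}

In the uniform logics the opponent has no choice, and the criterion is much cheaper to test.

\begin{theorem}\label{t:psp}
For every $m\ge1$, admissibility in $\LM$ of rules without coefficients is PSPACE-complete. It remains in PSPACE if $m$ is part of the input and is written in binary.
\end{theorem}
\begin{proof}
Here $W_c$ consists of the snapshots from which $o_c(m)$ can be reached by a path of snapshots containing $\varphi$. So a witness exists iff, for some $c$, a path of such snapshots leads from $o_c(m)$ to a snapshot omitting $\psi$ and back to $o_c(m)$. A snapshot can be stored as $T$ together with at most $n$ binary positions, and successors are computable in polynomial time. We guess the path step by step and apply Savitch's theorem.

For hardness, take a Turing machine working in polynomial space and an input. Code its configurations by assignments to polynomially many variables, one of which, $x$, is true in every code. Let the Boolean formulas $\mathit{init}$ and $\mathit{acc}$ describe the codes of the initial and the accepting configurations. Let $\mathit{step}$, written with $\nn$, say that the previous and the present assignments are distinct codes related by one move. These formulas have polynomial size. Consider the rule
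\[(x\to\mathit{init}\vee\mathit{step})\ /\ \neg\mathit{acc}.\]
A shortest accepting run, with empty valuation before and after it, gives a model to which Lemma~\ref{l:nec} applies with the identity substitution. Conversely, if the rule is not admissible, take $M^\sigma$ as in the previous proof. At early moments its valuation is constant, so $\mathit{step}$ is false. By induction on time, every moment with $x$ carries a reachable configuration, and one of these is accepting. \qed
\end{proof}

\section{Rules with coefficients}\label{s:coef}

The substitution in Lemma~\ref{l:suf} leaves rest only at widths of its own choosing. A coefficient can force it to react at every width. We use this to express that a reset machine is \emph{bounded}, that is, has finitely many reachable configurations.

Dufourd, Finkel and Schnoebelen \cite{dfs} proved that boundedness is undecidable. We need its exact degree, so we recall a proof by the budget construction for lossy machines; compare Mayr \cite{mayr}.

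\begin{proposition}\label{p:bound}
Boundedness of reset machines is $\Sigma^0_1$-hard.
\end{proposition}
\begin{proof}
Take a deterministic Minsky machine started with zero counters. By adding a step counter, we may assume that either it halts or the sum of its counters is unbounded.

Simulate it by a reset machine with an extra counter, the budget. Each increment takes a unit from the budget, and each decrement returns one. At a test the branch is chosen freely, and the zero branch resets the tested counter. At an increment instruction the machine may instead \emph{restart}. To do so, it resets the budget and moves any number of units from the other counters to the budget. It then resets the other counters, adds $1$ to the budget, and returns to the initial state.

Consider a phase that begins with budget $b$ and ends with a restart. The total of all counters stays at most $b$ until the final increment, so the next phase begins with budget at most $b+1$. Equality requires that every reset was applied to a zero counter. In that case the simulation was exact, and the Minsky machine reaches an increment instruction with counter sum $b$. Conversely, if it does so, restarting on the first such occasion can produce budget $b+1$. Hence the reset machine is bounded iff the Minsky machine halts. \qed
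\end{proof}

Given a reset machine $\ca$, form $\ca'$ by adding a new state $f$. For every state $q$, including $f$, and every counter $i$, add a transition from $q$ to $f$ that decrements counter $i$ and leaves the others unchanged. Call these transitions \emph{final}. Using the formulas of the previous section for $\ca'$, put
\[\Phi(x)=([\gamma_0]\to x)\ \wedge\ \bigwedge_\tau(\st\tau x\to x)\ \wedge\ \Bigl(\mu_f\wedge x\to\bigvee_{\tau\text{ final}}\st\tau x\Bigr).\]
Here $x$ is the only variable and $p$ is the only coefficient.

\begin{lemma}\label{l:unif}
The formula $\Phi$ is unifiable in $\LP$ iff $\ca$ is bounded.
\end{lemma}
\begin{proof}
Suppose that the set $R$ of reachable configurations of $\ca$ is finite, with counter sums at most $B$. Put
\[\chi_0=\bigvee_{\gamma\in R}[\gamma],\qquad\chi_{j+1}=\bigvee_{\tau\text{ final}}\st\tau\chi_j,\qquad\chi=\chi_0\vee\dots\vee\chi_B .\]
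By Lemma~\ref{l:sound} and induction, a moment satisfying $\chi_j$ satisfies $[\gamma]$ for some $\gamma$ with counter sum at most $B-j$. So $\chi_{B+1}$ is never true. Also $\chi_0$ implies $\neg\mu_f$, whereas $\chi_j$ implies $\mu_f$ for $j\ge1$. We check that $\Phi(\chi)$ is true everywhere in every model.

The first conjunct holds because $\gamma_0\in R$. For the second, if $\tau$ is final, then $\st\tau\chi$ implies $\chi_1\vee\dots\vee\chi_{B+1}$, and hence $\chi$. If $\tau$ is a transition of $\ca$, its source state is not $f$, so $\st\tau\chi$ implies $\st\tau\chi_0$. This implies $\chi_0$ by Lemma~\ref{l:sound}. For the third conjunct, $\mu_f\wedge\chi$ implies $\chi_1\vee\dots\vee\chi_B$, and hence $\st\tau\chi$ for some final $\tau$.

Now suppose that $\ca$ is unbounded and that $\Phi(\chi)\in\LP$ for a formula $\chi$ of depth $e$. Some counter of $\ca$ reaches a value greater than $e$. So $\ca'$ has a run $\gamma_0,\dots,\gamma_r$ in which $\gamma_{r-e},\dots,\gamma_r$ all have state $f$. In its standard model, Lemma~\ref{l:std} and the first two conjuncts of $\Phi(\chi)$ show that $\chi$ is true at $t_0,\dots,t_r$.

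Erase blocks $0,\dots,r-e-1$ from this model. Only moments up to $t_{r-e-1}$ are affected, and $t_{r-e-1}<t_r-eD=\ell^e(t_r)$. By Lemma~\ref{l:loc}, $\chi$ is still true at $t_r$. In the new model $z$ is true exactly at $t_{r-e},\dots,t_r$, and all these moments satisfy $\mu_f$. Take the earliest of them at which $\chi$ is true. The third conjunct of $\Phi(\chi)$ gives a still earlier moment with $z\wedge\chi$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{t:und}
In $\LP$, unifiability of formulas with coefficients is $\Sigma^0_1$-complete, and admissibility of rules with coefficients is $\Pi^0_1$-complete. Both statements hold already for one variable and one coefficient.
\end{theorem}
\begin{proof}
The formula $\Phi$ is unifiable iff the rule $\Phi/\bot$ is not admissible. So Proposition~\ref{p:bound} and Lemma~\ref{l:unif} give both lower bounds. The logic itself is decidable, by \cite{r16} or by Theorem~\ref{t:dec} applied to the rules $\top/\alpha$. Enumerating substitutions shows that unifiability and non-admissibility are recursively enumerable. \qed
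\end{proof}

\section{Open problems}

Theorem~\ref{t:crit} describes the admissible rules of $\LP$ semantically, and it would be useful to extract an explicit basis from it. Our lower bounds use an unbounded number of subformulas with $\sss$. What is the complexity of admissibility when this number is fixed, and how many such subformulas are needed for undecidability with coefficients? The proof of Theorem~\ref{t:und} needs arbitrarily large widths, so it says nothing about coefficients in a single logic $\LM$, a case we have not treated. Finally, our criterion uses the fact that formulas look in only one direction of time. The versions with both \emph{Since} and \emph{Until}, and with continuous time, proposed in \cite{r14}, call for further ideas.

\end{document}
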